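# A Moving-Knife Proof of the Minimax Risk Inequality for Location-Parameter Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct proof is given of Allaart's sharp bound, conjectured by Hill and Tong, for the minimax risk of classifying an observation among $n$ equally spaced translates of a continuous distribution. A non-randomized test meeting the bound is constructed in one sweep of the line modulo the spacing. No convexity or compactness theorem for vector measures is needed. The sharp bounds for randomized tests and for several observations follow as corollaries.

## 1 Introduction

Suppose that a signal takes one of the values $0,d,\dots,(n-1)d$ and is observed once, with additive noise of known distribution $\mu$. The value of the signal is to be guessed, and a rule for guessing is judged by the largest of its $n$ error probabilities. The more concentrated the noise, the better one expects to do.

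For continuous $\mu$, Hill and Tong [7] found a sharp bound for the minimax risk in terms of the tail concentration of $\mu$. They asked whether the bound holds with the larger Lévy concentration in its place, and proved this for $n=2$. Allaart [1, Theorem 3.1] settled the general case. His proof, the only earlier one known to the present author, is an induction on $n$ that mixes three partitions with suitably chosen weights. It rests on the theorem of Dvoretzky, Wald and Wolfowitz [6], an extension of Lyapounov's convexity theorem, which supplies the mixed partition without exhibiting it.

The proof below mixes no partitions. The hypotheses are treated as players who collect noise values as a knife travels once around the circle $\mathbb R/d\mathbb Z$, and each player retires when his share is large enough. A single set identity shows that nobody is left short. The only analytic tools are the intermediate and extreme value theorems in one real variable.

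Several ingredients are borrowed. The moving knife comes from Dubins and Spanier [4]. Its starting point is chosen by a continuous form of the cycle lemma of Dvoretzky and Motzkin [5], familiar from the puzzle about gasoline stations on a circular track. Related circle arguments for two players appear in [2] and [3]. Between retirements, the rule for handing out points corresponds to the interval partition of [1, Lemma 3.6], and the extremal example is that of [1, Example 5.2]. What is new here is the sweep modulo $d$ and the estimate (5) that goes with it.

Section 2 fixes notation, and Section 3 proves the main theorem, including its sharpness. Sections 4 and 5 deduce two further theorems of [1], on distributions with atoms and on repeated observations. In [1] each of these requires another convexity argument.

## 2 Notation and basic tools

Let $\mu$ be a Borel probability measure on $\mathbb R$, let $d>0$, and put

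$$\mu_i(A)=\mu(A-(i-1)d),\qquad i=1,\dots,n.$$

The hypothesis $H_i$ states that the observation $X$ has distribution $\mu_i$. A test is a partition $(A_i)_{i=1}^n$ of $\mathbb R$ into Borel sets, where $A_i$ is the acceptance region of $H_i$. With $\vec\mu=(\mu_1,\dots,\mu_n)$, the minimax risk equals $1-C_n^*(\vec\mu)$, where

$$C_n^*(\vec\mu)=\sup_{(A_i)}\ \min_{1\le i\le n}\mu_i(A_i).$$

All bounds will be expressed through the nondecreasing function

$$c_n(p)=\Big[\sum_{j=0}^{n-1}(1-p)^j\Big]^{-1},\qquad 0\le p\le 1.$$

**Definition 2.1** *The* Lévy $d$-concentration *and the* tail $d$-concentration *of $\mu$ are*

$$\lambda=\sup_{x\in\mathbb R}\mu((x,x+d)),\qquad \rho=\max\{\mu((-\infty,a+d)),\ \mu((b-d,\infty))\},$$

*where $a$ and $b$ are the infimum and supremum, possibly infinite, of the support of $\mu$.*

One always has $\lambda>0$. If $\mu$ is atomless, the supremum defining $\lambda$ is attained, because $x\mapsto\mu((x,x+d))$ is continuous and vanishes at $\pm\infty$. Also, for atomless $\mu$, every Borel set $D$ and every real $s$,

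$$t\mapsto\mu\big(D\cap([s,s+t)+\mathbb Z)\big)\quad\text{is continuous on }[0,1]. \tag{1}$$

Indeed, this function is monotone, and its jump at $t$ is at most the measure of the countable set $s+t+\mathbb Z$, which is zero.

## 3 Atomless distributions

Allaart's theorem will be proved in the following form.

**Theorem 3.1** *Let $\mu$ be atomless, let $W$ be an interval of length $d$, and let $p=\mu(W)$. Then some partition $(A_i)_{i=1}^n$ satisfies $\mu_i(A_i)\ge c_n(p)$ for every $i$. In particular,*

$$C_n^*(\vec\mu)\ \ge\ \Big[\sum_{j=0}^{n-1}(1-\lambda)^j\Big]^{-1}. \tag{2}$$

*For every $n\ge1$, $d>0$ and $\lambda\in(0,1]$, equality holds in (2) for some atomless $\mu$ with Lévy $d$-concentration $\lambda$.*

By an affine change of coordinates, assume that $d=1$ and $W=[0,1)$. The first step is to choose where the knife starts.

**Lemma 3.2** *There is an $s$ such that the sets $E_t=[s,s+t)+\mathbb Z$ satisfy*

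$$\mu(E_t\cap W)\ge p\,\mu(E_t),\qquad 0\le t\le 1. \tag{3}$$

**Proof:** Let $P_t=[0,t)+\mathbb Z$ and $g(t)=\mu(P_t\cap W)-p\,\mu(P_t)$ for $0\le t\le1$. By (1), $g$ is continuous. Since $g(0)=g(1)=0$, it extends to $\mathbb R$ with period 1. By additivity, the left side of (3) minus the right side equals $g(s+t)-g(s)$. Take $s$ to be a minimum point of $g$. □

**Proof of Theorem 3.1** Put $q=1-p$ and $c=c_n(p)$. It suffices to find Borel sets $B_1,\dots,B_n$ with $\mu(B_i)=c$ whose translates $A_i=B_i+(i-1)$ are disjoint, since any uncovered points can then be added to $A_1$. If $q=0$, take every $B_i=W$. So assume that $q>0$.

*Construction.* Players $1,\dots,n$ are initially active and have empty shares $B_i$. Let the time $t$ run from 0 to 1, so that $E_t$ grows from $\emptyset$ to $\mathbb R$. As a point enters $E_t$, it is added to the share of

- every active player, if it lies in $W$;
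- the lowest-numbered active player, if it lies to the left of $W$;
- the highest-numbered active player, if it lies to the right of $W$.

A player retires when his share reaches measure $c$, or when time runs out.

To be precise, there are $n$ stages, starting from $t_0=0$. Stage $m$ hands out $E_{t_m}\setminus E_{t_{m-1}}$, where $t_m\ge t_{m-1}$ is the first time at which an active player's share has measure $c$, and $t_m=1$ if there is no such time. Then one active player $i_m$ whose share has the largest measure retires. By (1), the times are well defined and $\mu(B_i)\le c$ for all $i$.

*The translates are disjoint.* Suppose that $x+i=y+j$ with $x\in B_i$, $y\in B_j$ and $i<j$. Then $x-y$ is a positive integer. Hence $x$ and $y$ were handed out in the same stage, during which both $i$ and $j$ were active. Player $i$ was not the highest, so $x<1$. Player $j$ was not the lowest, so $y\ge0$. Thus $x-y<1$, a contradiction.

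*Every share has measure $c$.* Let $U_m=B_{i_1}\cup\dots\cup B_{i_m}$ and $U_0=\emptyset$. Player $i_m$ received every point of $W$ handed out before he retired, so

$$E_{t_m}\cap W\ \subset\ B_{i_m}\ \subset\ U_m\ \subset\ E_{t_m}. \tag{4}$$

By (3) and (4), $\mu(U_m\cap W)\ge p\,\mu(U_m)$, that is, $\mu(U_m\setminus W)\le q\,\mu(U_m)$. By (4) again, $U_m=B_{i_m}\cup(U_{m-1}\setminus W)$. Therefore

$$\mu(U_m)\ \le\ \mu(B_{i_m})+q\,\mu(U_{m-1}),\qquad m=1,\dots,n. \tag{5}$$

If some share had measure less than $c$, its owner would have retired at time 1, and so $U_n=\mathbb R$. Iterating (5) would then give the contradiction

$$1=\mu(U_n)\le\sum_{m=1}^n q^{\,n-m}\mu(B_{i_m})<c\sum_{j=0}^{n-1}q^j=1.$$

This proves the first assertion, and (2) follows by choosing $W$ with $\mu(W)=\lambda$. The example below gives equality. □

**Example 3.3** [1, Example 5.2] Let $d>0$ be arbitrary. For $\lambda=1$, the uniform distribution on $[0,d]$ gives equality in (2). For $0<\lambda<1$, put $q=1-\lambda$ and let $\mu$ have density $\alpha e^{-\alpha x}$ on $[0,\infty)$, where $e^{-\alpha d}=q$. Both concentrations of $\mu$ equal $\lambda$. Comparing densities shows that

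$$q^{i-1}\mu_i\le\mu_1,\qquad i=1,\dots,n. \tag{6}$$

Every partition therefore satisfies

$$\sum_{i=1}^n q^{i-1}\mu_i(A_i)\le\sum_{i=1}^n\mu_1(A_i)=1,$$

and hence $\min_i\mu_i(A_i)\le c_n(\lambda)$.

**Remark 3.4** The resulting test is easy to state when $d=1$ and $W=[0,1)$. The fractional part of $X$ determines a stage. Among the players active in that stage, choose the one nearest to $\lfloor X\rfloor+1$, taking the lower in a tie. This rule accepts $H_i$ on all of $B_i+(i-1)$.

**Remark 3.5** Allaart's induction could also be made elementary by imitating each mixture with a weighted two-person division of every cell in a common refinement (compare [8, Lemma 10]). That route keeps the induction and its weights, and adds a division lemma and a mixing lemma. The proof above needs none of these steps.

## 4 General distributions

When $\mu$ has atoms, the bound survives if the test may also use a random variable $V$ that is uniform on $(0,1)$ and independent of $X$.

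**Corollary 4.1** [1, Theorem 4.3] *For any $\mu$, some test based on $(X,V)$ has all error probabilities at most $1-c_n(\lambda)$. This cannot be improved for any $n$, $d$ or $\lambda$.*

**Proof:** Choose $x_m$ with $\mu((x_m,x_m+d))\to\lambda$. As $\lambda>0$, the sequence is bounded, so after passing to a subsequence it converges monotonically to some $x$. Let $W=(x,x+d]$ if the subsequence is nonincreasing, and $W=[x,x+d)$ otherwise. Continuity of $\mu$ from above gives $\mu(W)\ge\lambda$.

Let $N$ be the integer with $X\in W+Nd$, and put $Y=N+V$. Under $H_1$, the law of $Y$ is atomless and gives mass $\mu(W)$ to $[0,1)$. Under $H_i$, this law is shifted by $i-1$. Apply Theorem 3.1 to $Y$, with spacing 1.

Inequality (6) persists when each measure is multiplied by the law of $V$, so Example 3.3 again gives sharpness. □

## 5 Multiple observations

Now let $X_1,\dots,X_k$ be independent, each with law $\mu_i$ under $H_i$. Define $C_{n,k}^*(\vec\mu)$ in the same way as $C_n^*(\vec\mu)$, using partitions of $\mathbb R^k$ and the product measures $\mu_i^k$.

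**Corollary 5.1** [1, Theorem 5.1; for $k=1$, Hill and Tong [7]] *For atomless $\mu$,*

$$C_{n,k}^*(\vec\mu)\ \ge\ \Big[\sum_{j=0}^{n-1}(1-\rho)^{kj}\Big]^{-1}.$$

*Equality is possible for all $n$, $k$, $d$ and $\rho\in(0,1]$.*

**Proof:** If $\rho=0$, apply Theorem 3.1 to $X_1$ and use $c_n(\lambda)\ge c_n(0)$.

If $\rho=\mu((-\infty,a+d))>0$, then $a$ is finite. Put $Y=\min_jX_j$. Under $H_1$, the law of $Y$ is atomless and gives mass $1-(1-\rho)^k$ to $[a,a+d)$. Under $H_i$, this law is shifted by $(i-1)d$. Theorem 3.1 applied to $Y$ yields the bound. In the remaining case, use $\max_jX_j$ and the interval $(b-d,b]$.

For equality, take the distributions of Example 3.3. The case $\rho=1$ is immediate. Otherwise (6) gives $q^{k(i-1)}\mu_i^k\le\mu_1^k$ with $q=1-\rho$, and one sums over a partition as before. □
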